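\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\dd}{\mathrm d}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries A short proof of the scaling limit for small blocks\\
in the Chinese restaurant process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\subsection*{Abstract}
Record the $N+1$ smallest elements of every block of the Chinese restaurant process with parameter $\theta>0$, and divide them by $n$. Galganov and Ilienko showed that, for fixed $N$ and $\theta$, the resulting point measures converge to an inhomogeneous Poisson measure on a cone. We give a short proof by a one-step recursion for the Laplace functional, which needs no formula for the joint evolution of several blocks. As in the original proof, the test sets are finite unions of convex sets, possibly unbounded, that have finite intensity and stay away from the origin. We also show that convexity cannot simply be dropped, but becomes unnecessary if each atom is moved to a uniform point of its lattice cell.

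\section{Introduction}

The Chinese restaurant process (CRP) of Dubins and Pitman builds random partitions $\Pc_m$ of the sets $[m]=\{1,\ldots,m\}$ by adding one element at a time; see Chapter~3 of \cite{P06}. It depends on a parameter $\theta>0$ and starts from $\Pc_1=\{\{1\}\}$. Given the past, the element $m$ is added to a block $B\in\Pc_{m-1}$ with probability $\frac{|B|}{\theta+m-1}$, and forms a block of its own with probability $\frac{\theta}{\theta+m-1}$.

Multiplying these probabilities gives the Ewens formula: for a partition $\pi$ of $[m]$,
\begin{equation}\label{eq:ewens}
\Prob\{\Pc_m=\pi\}=\frac{\prod_{B\in\pi}\theta\,(|B|-1)!}{\theta(\theta+1)\cdots(\theta+m-1)}.
\end{equation}
As $m\to\infty$, the numbers of blocks of sizes $1,2,\ldots$ converge to independent Poisson variables with means $\theta,\theta/2,\ldots$; total variation bounds are given in \cite{ABT92}.

The evolution of these counts in time was studied by Gnedin and Stark \cite{GS23}, who related it to a tandem of infinite-server queues. Poisson limits for the times at which blocks reach a given size are also known in related models. Occupancy schemes whose probabilities do not decay too fast are treated in \cite{DGM24}, and blocks of growing size in the two-parameter CRP in \cite{GW26}.

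Galganov and Ilienko \cite{GI26} found the scaling limit of the contents of the small blocks, and their proof is the only one we know. It first derives an exact formula for the probability that any number of blocks, with arbitrarily interlaced elements, evolve in a prescribed way. It then finds the limits of all factorial moments, passes to avoidance probabilities by the Bonferroni inequalities, and applies Kallenberg's criterion for simple point processes.

In this paper, we replace these steps by one recursion. The event that a given set is a block of $\Pc_m$ is independent of the partition induced on the other elements, and deleting a few given elements rarely affects a small block. So each step of the CRP multiplies the Laplace functional by a deterministic factor, up to a summable error. The resulting estimate is explicit and requires no regularity of the test function. This also allows us to correct an inaccuracy in \cite{GI26} concerning the class of test functions; see Remark~\ref{rem:class} and Section~\ref{sec4}.

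The ingredients are classical. The independence just mentioned is Kingman's non-interference property \cite{Ki78}. Comparing a structure conditioned on one occurrence with a small modification of the unconditioned structure is the idea of the coupling approach to the Chen--Stein method \cite{BHJ92}, applied to short cycles of permutations in \cite{B90}. Our error bound has the form of Le Cam's inequality \cite{LC60}, and we count lattice points in convex sets as in \cite{D51}. Everything we need from these sources is proved below.

\section{Preliminaries and main result}\label{sec2}

Fix $\theta>0$ and $N\in\N$. Let $\A$ be the family of $(N+1)$-element subsets of $\N$, each identified with its increasing enumeration $a=(k_1,\ldots,k_N,m)$. The \emph{head} of a block with more than $N$ elements is the set of its $N+1$ smallest elements; smaller blocks have no head. A head does not change as its block grows. Thus $a\in\A$ is a head in the CRP exactly when $a\in\Pc_{\max a}$. The rescaled point measure of heads and its mean are
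\[
\Xi_n=\sum_{a\in\A}\ind\{a\in\Pc_{\max a}\}\,\delta_{a/n},\qquad
\mu_n=\sum_{a\in\A}p(a)\,\delta_{a/n},\qquad
\text{where } p(a)=\Prob\{a\in\Pc_{\max a}\}.
\]
They live on the cone
\[
\X=\{(x_1,\ldots,x_N,y): 0<x_1\le\ldots\le x_N\le y\}.
\]
Let $\Xi$ be the Poisson random measure on $\X$ with intensity
\[
\dd\mu=\frac{\theta N!}{y^{N+1}}\,\dd x_1\ldots\dd x_N\,\dd y.
\]

Denote by $\Xc$ the ring of Borel subsets of $\X$ that have finite $\mu$-measure and are bounded away from the origin, that is, lie in $\{y>\eps\}$ for some $\eps>0$. We call a set \emph{admissible} if finitely many convex sets from $\Xc$ cover it. Admissible sets may be unbounded and may approach the face $\{x_1=0\}$.

We write $\nu f$ for $\int f\,\dd\nu$. Recall that, once a localization (a class of bounded sets) is chosen, locally finite random measures $\xi_n$ converge vaguely in distribution to $\xi$ if and only if $\E e^{-\xi_nf}\to\E e^{-\xi f}$ for all bounded continuous $f\ge0$ with bounded support \cite[Theorem~4.11]{K17}. The following is Theorem~2.1 of \cite{GI26}, with the test functions made explicit.

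\begin{theorem}\label{th:main}
Let $f\colon\X\to[0,\infty)$ be a Borel function that is continuous $\mu$-a.e.\ and vanishes outside an admissible set. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\E e^{-\Xi_nf}=\exp\{-\mu(1-e^{-f})\}=\E e^{-\Xi f}.
\end{equation}
In particular, $\Xi_n$ converges vaguely in distribution to $\Xi$ for every localization of $\X$ whose bounded sets are admissible.
\end{theorem}

Taking linear combinations in \eqref{eq:main} gives joint convergence in distribution of the integrals of finitely many such functions. This covers the numbers of atoms in admissible Borel sets with $\mu$-null boundaries.

\begin{remark}\label{rem:class}
In \cite{GI26}, all sets in $\Xc$ are declared bounded. The proof there treats finite unions of closed convex sets from $\Xc$, and asserts that every set in $\Xc$ is covered by such a union. This assertion is not correct, and \eqref{eq:main} is in fact false for some bounded continuous functions with support in $\Xc$ (Proposition~\ref{prop:sharp}). Theorem~\ref{th:main} covers all the sets treated in that proof. Among them are the unbounded regions used in the applications in \cite{GI26}, such as $\{x_1\le t<y\}$ and $\{x_1\ge\delta,\ y\le x_1+t\}$ for $N=1$.
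\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec3}

We use three lemmas, of which the second is the main step. For a finite set $S\subset\N$, let $\Pc_S$ be the partition that the CRP induces on $S$. We write $x^{\underline j}=x(x-1)\cdots(x-j+1)$ and $k\vee K=\max\{k,K\}$.

\begin{lemma}\label{lem:del}
If $a\subset[m]$ has $j\ge1$ elements, then the event $\{a\in\Pc_m\}$ is independent of $\Pc_{[m]\setminus a}$ and has probability $\theta(j-1)!/(\theta+m-1)^{\underline j}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ewens}, the law of $\Pc_m$ is invariant under permutations of $[m]$. So $\Pc_{[m]\setminus a}$ is distributed as $\Pc_{m-j}$, up to relabelling. Hence, by \eqref{eq:ewens} again, every partition $\pi$ of $[m]\setminus a$ satisfies
\[
\Prob\{\Pc_m=\pi\cup\{a\}\}=\frac{\theta\,(j-1)!}{(\theta+m-1)^{\underline j}}\;\Prob\{\Pc_{[m]\setminus a}=\pi\}.\qedhere
\]
\end{proof}

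In particular, for $a\in\A$,
\begin{equation}\label{eq:p}
p(a)=\frac{\theta N!}{(\theta+m-1)^{\underline{N+1}}}\sim\frac{\theta N!}{m^{N+1}}
\qquad\text{as } m=\max a\to\infty.
\end{equation}
Also, for $j\le m/2$, the block of a given element in $\Pc_m$ has size $j$ with probability
\begin{equation}\label{eq:size}
\binom{m-1}{j-1}\frac{\theta\,(j-1)!}{(\theta+m-1)^{\underline j}}
=\frac{\theta}{\theta+m-j}\cdot\frac{(m-1)^{\underline{j-1}}}{(\theta+m-1)^{\underline{j-1}}}
\le\frac{2\theta}{m}.
\end{equation}

\begin{lemma}\label{lem:rec}
Let $K\ge4N$ be an integer, and let $g\colon\A\to[0,1]$ vanish on subsets of $[K]$. Then, with $e^{-\infty}=0$,
\begin{equation}\label{eq:key}
\biggl|\,\E\prod_{a\text{ is a head}}\bigl(1-g(a)\bigr)-\exp\Bigl\{-\sum_{a\in\A}p(a)g(a)\Bigr\}\biggr|
\le\frac{32N^2\theta^2}{K}.
\end{equation}
\end{lemma}

\begin{proof}
For a partition $\pi$ of a finite subset of $\N$, let $F(\pi)\in[0,1]$ be the product of $1-g(a)$ over the heads $a$ of its blocks. Put $u_m=\E F(\Pc_m)$. Then $u_K=1$, and $u_m$ decreases to the expectation in \eqref{eq:key}.

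Let $m>K$. Step $m$ changes $F$ only if the block of $m$ in $\Pc_m$ is some $a\in\A$, and then it lowers $F$ by $g(a)F(\Pc_{[m]\setminus a})$. By the independence in Lemma~\ref{lem:del},
\begin{equation}\label{eq:rec}
u_m=u_{m-1}-\sum_{\max a=m}p(a)g(a)\,\E F(\Pc_{[m]\setminus a}).
\end{equation}

To compare the last expectation with $u_{m-1}$, call $k\in\N$ \emph{light} if its block in $\Pc_{k\vee K}$ has at most $2N$ elements, and let $\rho_k$ be the probability of this event. By \eqref{eq:size}, $\rho_k\le4N\theta/(k\vee K)$. An element lies in at most one head, and all elements of a head $a$ with $\max a>K$ are light, since $N+1\le2N$. Therefore
\begin{equation}\label{eq:rho}
\sum_{a\ni k,\ \max a>K}p(a)\le\rho_k.
\end{equation}

Fix $a\in\A$ with $\max a=m$. The partition $\Pc_{[m]\setminus a}$ is obtained from $\Pc_{m-1}$ by deleting the $N$ elements of $a'=a\setminus\{m\}$. \emph{If none of them is light, the deletion does not change $F$.} Indeed, let $B\in\Pc_{m-1}$ meet $a'$, and let $k=\min(B\cap a')$. Then $B$ has at least $2N+1$ elements in $[k\vee K]$. If $k\le K$, the heads of $B$ and $B\setminus a'$ are both subsets of $[K]$, so $g$ vanishes on both. If $k>K$, at least $2N\ge N+1$ elements of $B$ precede $k$, so the two heads coincide. Thus
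\begin{equation}\label{eq:stab}
\bigl|\E F(\Pc_{[m]\setminus a})-u_{m-1}\bigr|\le\sum_{k\in a'}\rho_k.
\end{equation}

Put $q_m=\sum_{\max a=m}p(a)g(a)$. By \eqref{eq:rho}, $q_m\le\rho_m$, and so
\[
|1-q_m-e^{-q_m}|\le q_m^2\le\rho_m\sum_{\max a=m}p(a).
\]
Together with \eqref{eq:rec} and \eqref{eq:stab}, this gives
\[
|u_m-e^{-q_m}u_{m-1}|\le\sum_{\max a=m}p(a)\sum_{k\in a}\rho_k.
\]
We iterate from $u_K=1$. Since $e^{-q_m}\le1$, the errors at most add up. By \eqref{eq:rho}, the left-hand side of \eqref{eq:key} is therefore at most
\[
\sum_{\max a>K}p(a)\sum_{k\in a}\rho_k
\le\sum_{k\ge1}\rho_k^2
\le16N^2\theta^2\sum_{k\ge1}\frac1{(k\vee K)^2}
\le\frac{32N^2\theta^2}{K}.\qedhere
\]
\end{proof}

The last lemma is needed only for test sets that are unbounded in the Euclidean metric.

\begin{lemma}\label{lem:tail}
There is a constant $C=C(\theta,N)$ such that $\mu_n(V)\le C\bigl(\mu(V)+\frac1{nb}\bigr)$ for all $n\in\N$, all $b>0$, and all convex Borel sets $V\subset\X\cap\{y>b\}$.
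\end{lemma}

\begin{proof}
Let $\lambda$ be Lebesgue measure, and let $\lambda_n$ give mass $n^{-N-1}$ to each point of $n^{-1}\N^{N+1}$. The convex set $V_R=V\cap\{y\le R\}\subset(0,R]^{N+1}$ satisfies
\[
\lambda_n(V_R)\le\lambda(V_R)+(N+1)R^N/n.
\]
To see this, replace summation by integration in one coordinate at a time. A line parallel to that axis meets $V_R$ in an interval, on which the replacement costs at most $1/n$, and each of the other $N$ coordinates carries mass at most $R$. Since $y^{-N-1}=(N+1)\int_y^\infty R^{-N-2}\,\dd R$, Fubini's theorem yields
\[
\int_V\frac{\dd\lambda_n}{y^{N+1}}
=(N+1)\int_b^\infty\frac{\lambda_n(V_R)}{R^{N+2}}\,\dd R
\le\int_V\frac{\dd\lambda}{y^{N+1}}+\frac{(N+1)^2}{nb}.
\]
By \eqref{eq:p}, $\mu_n(V)$ is at most a constant times the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $f$ vanish outside the union of convex sets $U_1,\ldots,U_r\in\Xc$, all contained in $\{y>\eps\}$, and put $g=1-e^{-f}$. Lemma~\ref{lem:rec}, applied to $a\mapsto g(a/n)$ with $K=\lfloor\eps n\rfloor$, gives
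\begin{equation}\label{eq:rate}
\bigl|\E e^{-\Xi_nf}-e^{-\mu_ng}\bigr|\le\frac{32N^2\theta^2}{\lfloor\eps n\rfloor},
\qquad n\ge4N/\eps.
\end{equation}
So it suffices to show that $\mu_ng\to\mu g$. For fixed $b>\eps$, \eqref{eq:p} implies
\[
\mu_n\bigl(g\ind_{\{y\le b\}}\bigr)
=\frac{1+o(1)}{n^{N+1}}\sum_{\eps n<\max a\le bn}\frac{\theta N!\,g(a/n)}{(\max a/n)^{N+1}}
\longrightarrow\mu\bigl(g\ind_{\{y\le b\}}\bigr),
\]
because these are Riemann sums of a bounded, a.e.\ continuous function on $[0,b]^{N+1}$, taken to be zero outside the interior of $\X$. Hence, by Lemma~\ref{lem:tail},
\[
\limsup_{n\to\infty}|\mu_ng-\mu g|\le(C+1)\sum_{i=1}^r\mu\bigl(U_i\cap\{y>b\}\bigr).
\]
The right-hand side tends to $0$ as $b\to\infty$, which proves \eqref{eq:main}. Lemma~\ref{lem:tail} also shows that $\Xi_n$ is a.s.\ finite on each admissible set, so vague convergence follows from the criterion recalled in Section~\ref{sec2}.
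\end{proof}

\section{Limit theorems for other test functions}\label{sec4}

The proof is now complete. Since Lemma~\ref{lem:rec} involves neither continuity nor convexity, it also tells us what happens beyond admissible sets.

\subsection{A criterion and a counterexample}

Away from the origin, the validity of \eqref{eq:main} depends on the mean measures alone.

\begin{proposition}\label{prop:sharp}
Let $f\colon\X\to[0,\infty)$ be a Borel function with support bounded away from the origin. Then \eqref{eq:main} holds if and only if $\mu_n(1-e^{-f})\to\mu(1-e^{-f})$ in $[0,\infty]$. This condition fails for some continuous $f\colon\X\to[0,1]$ with support in $\Xc$.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:rate} used only that $f$ vanishes on $\{y\le\eps\}$. This gives the equivalence.

For the example, centre a closed ball of radius less than $1/2$ at every $a\in\A$, so small that the balls lie in $\X$ and have total $\mu$-measure at most $1$. Their union is closed and belongs to $\Xc$. Let $f\colon\X\to[0,1]$ be continuous, equal to $1$ at the centres, and equal to $0$ outside the balls. Then $\mu(1-e^{-f})\le1$, whereas, for every $n$,
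\[
\mu_n(1-e^{-f})\ge(1-e^{-1})\sum_{a\in\A}p(na)=\infty.
\]
Indeed, by \eqref{eq:p}, the sum of the $\binom{m-1}{N}$ terms with $\max a=m$ is asymptotic to $\theta n^{-N-1}/m$ as $m\to\infty$.
\end{proof}

\subsection{Randomly displaced atoms}

The example exploits the fact that the atoms of $\Xi_n$ lie on a lattice. A displacement of less than $1/n$ in each coordinate restores convergence on the whole ring $\Xc$. Let $\widetilde\Xi_n$ be obtained from $\Xi_n$ by moving each atom $a/n$, independently of everything else, to a uniform point of the cube $Q_n(a)=n^{-1}\bigl(a-[0,1)^{N+1}\bigr)\subset\X$.

\begin{proposition}\label{prop:jitter}
If a Borel function $f\colon\X\to[0,\infty)$ vanishes outside a set from $\Xc$, then $\E e^{-\widetilde\Xi_nf}\to\E e^{-\Xi f}$.
\end{proposition}

\begin{proof}
Let $f$ vanish on $\{y\le\eps\}$, put $g=1-e^{-f}$, and let $g_n(a)$ be the average of $g$ over $Q_n(a)$. Then $g_n(a)=0$ for $\max a\le\eps n$. Conditioning on the CRP and applying Lemma~\ref{lem:rec}, we get
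\[
\E e^{-\widetilde\Xi_nf}=\E\prod_{a\text{ is a head}}\bigl(1-g_n(a)\bigr)=e^{-\mu(gw_n)}+O(1/n),
\]
where $w_n=p(a)(ny)^{N+1}/(\theta N!)$ on $Q_n(a)$, and $w_n=0$ outside these disjoint cubes. By \eqref{eq:p}, the functions $w_n$ are uniformly bounded and tend to $1$ in the interior of $\X$. Since $\mu g<\infty$, dominated convergence gives $\mu(gw_n)\to\mu g$.
\end{proof}

\end{document}
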